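# A short proof of linear convergence of an interior point method for linear control constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short proof of Weiser's convergence theorem for an inexact short step interior point method in function space. The problems are linear and control constrained, with continuous data, a well-posed state equation, and a uniformly injective constraint matrix. From a starting point close to the central path, the duality gap parameter can be reduced by a fixed factor in every iteration.

One algebraic identity and one pointwise inequality replace the general Newton theory and the level set analysis of the original proof. The algorithm and the local norm are unchanged, and all step sizes of the original theorem are admitted.

**Keywords:** linear optimal control, interior point methods in function space, inexact Newton methods

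**AMS classification:** 90C51, 49N05, 65J15

## 1 Introduction

When an interior point method is run in function space, its Newton systems can only be solved approximately, and discretization errors enter all of their equations. A convergence theory has to allow for such errors.

For linear control constrained problems, WEISER [7, Theorem 7] has shown that the duality gap parameter $\mu$ can nevertheless be reduced by a factor $1-\sigma/\sqrt{n_\eta}$ per iteration. Here $n_\eta$ is the number of pointwise constraints, and $\sigma$ does not depend on the problem. His proof first develops a general inexact Newton theorem for varying norms. It then verifies the hypotheses: Lipschitz continuity of the derivative, Lipschitz continuity of the local norm, and closedness of certain connected components of level sets.

The present paper shows that two observations make this apparatus unnecessary.

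* The residual directly bounds the complementarity products from below (Lemma 2). No comparison with a point on the central path is needed.
* The optimality system is quadratic. Hence the residual after an inexact step equals the *new* derivative applied to the error of the step, plus one bilinear term (Lemma 3). The new local norm cancels this derivative.

The convergence theorem (Theorem 4) follows by a short induction. It contains Weiser's theorem with its original constants (Corollary 1). For one corrector step with relative accuracy $0.1$ it admits $\sigma=1/9$, compared with $0.079$ in [7].

The algorithm, the norm, the form of the final induction, and the approximation argument of Theorem 3 are due to [7]. The elementary estimates of Lemma 1 are versions of Lemmas 2–5 there, which partly go back to POTRA [4]. All of them are proved below.

Expanding the complementarity product exactly is standard in linear programming, see WRIGHT [9, Chapter 5]. The expression $\chi-1/\chi$ in Lemma 2 underlies the proximity measure of JANSEN, ROOS, TERLAKY, AND VIAL [2]. Comparing neighboring local norms by a factor $1/(1-h)$ is familiar from NESTEROV AND NEMIROVSKII [3].

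Direct analyses of inexact methods in finite dimensions are given by GONDZIO [1] and by SCHORK AND GONDZIO [5]. Both allow an error in the complementarity equation only. For linear convergence in function space in other settings we refer to WEISER [8] and to ULBRICH AND ULBRICH [6].

Section 2 describes the problem, the algorithm, and the local norm. Section 3 treats the corrector, and Section 4 the continuation.

**Notation.** We write $v=(u,y,\lambda,\eta)$ for iterates and $d=(d_u,d_y,d_\lambda,d_\eta)$ for increments. The componentwise product is $a*b$, and powers of vectors are taken componentwise. The vector of ones is $\mathbf 1$. For functions on $[0,T]$ we set $\|a\|_\infty=\operatorname{ess\,sup}_t\|a(t)\|_2$. Pointwise statements hold almost everywhere, and $a>0$ means that every component has a positive essential infimum.

## 2 The interior point method

**Setting.** The problem is to minimize $\int_0^T(J_u^Tu+J_y^Ty)\,dt$ over $u\in L_\infty^{n_u}$ and $y\in(W^1_\infty)^{n_y}$ subject to

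$$\dot y+C_yy+C_uu+c=0,\qquad R_0y(0)+R_Ty(T)+r_0=0,\qquad w:=Gu+b\ge0 .$$

Here $w$ has $n_\eta$ components and $R_0,R_T\in\mathbb R^{n_y\times n_y}$. With $Y:=L_\infty^{n_y}\times\mathbb R^{n_y}$ and

$$\mathcal C_yy:=(\dot y+C_yy,\ R_0y(0)+R_Ty(T)),\qquad \mathcal C_uu:=(C_uu,0),\qquad \hat c:=(c,r_0),$$

the state equation reads $\mathcal C_yy+\mathcal C_uu+\hat c=0$ in $Y$. Throughout we make the assumptions of [7]:

1. The functions $J_u,J_y,C_u,C_y,c,G,b$ are continuous on $[0,T]$.
2. The boundary value problem is well posed, that is, $\mathcal C_y:(W^1_\infty)^{n_y}\to Y$ is an isomorphism.
3. There is $\alpha_G>0$ with $\|G(t)\zeta\|_2\ge\alpha_G\|\zeta\|_2$ for all $t$ and $\zeta$.

Adjoints refer to the natural pairing of $Y$ with itself. Since $\mathcal C_y$ is onto, $\mathcal C_y^*$ is injective on $Y$. Integration by parts shows that $\hat\lambda=(\xi,\xi_0)$ satisfies $\mathcal C_y^*\hat\lambda=J_y$ if

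$$\dot\xi=C_y^T\xi-J_y,\qquad \xi(0)=R_0^T\xi_0,\qquad \xi(T)=-R_T^T\xi_0 .$$

Solving the initial value problem turns this into a square linear system for $\xi_0$, which is nonsingular because $\mathcal C_y^*$ is injective. Thus $\hat\lambda$ exists, and $\xi$ is continuous.

**Pathfollowing.** For $\mu>0$ let

$$F(v;\mu):=\begin{bmatrix}-J_u+\mathcal C_u^*\lambda+G^T\eta\\ -J_y+\mathcal C_y^*\lambda\\ \mathcal C_yy+\mathcal C_uu+\hat c\\ \eta*w-\mu\mathbf 1\end{bmatrix}.$$

This is a continuous quadratic map from $V$ to $Z$, where

$$V:=L_\infty^{n_u}\times(W^1_\infty)^{n_y}\times Y\times L_\infty^{n_\eta},\qquad Z:=L_\infty^{n_u}\times\mathcal C_y^*Y\times Y\times L_\infty^{n_\eta},$$

and $\mathcal C_y^*Y$ inherits its norm from $Y$. The central path consists of the zeros of $F(\cdot\,;\mu)$ in $\operatorname{dom}(F):=\{v\in V: w>0,\ \eta>0\}$. The derivative $F'(v)$ with respect to $v$ does not depend on $\mu$.

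**Algorithm 1.** Given $\mu^0>0$, $v^0\in\operatorname{dom}(F)$, an integer $j\ge1$, and $0<\sigma<1$, repeat for $k=0,1,\dots$:

1. Starting from $v=v^k$, perform $j$ corrector steps $v\leftarrow v+d$, where $F'(v)d=-F(v;\mu^k)+r$ with an inner residual $r$. Call the result $v^{k+1}$.
2. Set $\mu^{k+1}:=(1-\sigma/\sqrt{n_\eta})\,\mu^k$.

**Local norm.** For $v\in\operatorname{dom}(F)$ let

$$D:=\operatorname{diag}(\eta^{1/2}*w^{-1/2}),\qquad \omega_v:=\Big(\operatorname*{ess\,inf}_t\,\min_i\,\eta_i(t)w_i(t)\Big)^{-1/2}.$$

The operator $F'(v):V\to Z$ is an isomorphism. Indeed, the second row of $F'(v)d=r$ determines $d_\lambda$. Eliminating $d_\eta$ by the last row turns the first row into an equation for $d_u$ with the uniformly positive definite matrix $G^TD^2G$. The third row then determines $d_y$.

We measure increments by

$$|d|_v^2:=\|\mathcal C_yd_y+\mathcal C_ud_u\|_Y^2+\|d_\lambda\|_Y^2+\operatorname*{ess\,sup}_t\big(\|DGd_u\|_2^2+\|D^{-1}d_\eta\|_2^2\big),$$

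which is an equivalent norm on $V$ by assumptions 2 and 3. We measure residuals by

$$\|r\|_v:=|F'(v)^{-1}r|_v .$$

This is the local norm of [7, Section 2]. Every corrector step is required to have relative accuracy $\delta$:

$$\|r\|_v\le\delta\,\|F(v;\mu)\|_v,\qquad r=F(v;\mu)+F'(v)d. \tag{1}$$

The neighborhoods of the central path are the level sets

$$\mathcal N(\rho;\mu):=\{v\in\operatorname{dom}(F):\|F(v;\mu)\|_v\le\rho\sqrt\mu\}.$$

## 3 Inexact Newton corrector

In this section $\mu$ is fixed and is dropped from the arguments of $F$. With the bilinear map

$$B(d,e):=(0,\,0,\,0,\ d_\eta*Ge_u+e_\eta*Gd_u),$$

we have the exact expansions

$$F(v+d)=F(v)+F'(v)d+\tfrac12B(d,d),\qquad F'(v+d)e=F'(v)e+B(d,e). \tag{2}$$

Dividing the last row of $F'(v)d$ by $(\eta*w)^{1/2}$ shows that

$$F'(v)d=(\,\cdot\,,\,\cdot\,,\,\cdot\,,a)\quad\Longrightarrow\quad DGd_u+D^{-1}d_\eta=(\eta*w)^{-1/2}*a. \tag{3}$$

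**Pointwise estimates.** We first collect three elementary properties of the norms.

**Lemma 1.** *Let $v,\bar v\in\operatorname{dom}(F)$, $d,e\in V$, and $a\in L_\infty^{n_\eta}$.*

*(a) $\|(0,0,0,a)\|_v\le\omega_v\|a\|_\infty$.*

*(b) $\|B(d,e)\|_{\bar v}\le\omega_{\bar v}\,|d|_v\,|e|_v$.*

*(c) If $h:=\omega_v|d|_v<1$, then $v+d\in\operatorname{dom}(F)$ and*

$$\omega_{v+d}\le\frac{\omega_v}{1-h},\qquad (1-h)\,|e|_v\le|e|_{v+d}\le\frac{|e|_v}{1-h}.$$

*Proof.* (a) Let $F'(v)z=(0,0,0,a)$. The first three rows give $z_\lambda=0$, $\mathcal C_yz_y+\mathcal C_uz_u=0$, and $G^Tz_\eta=0$. By the last of these equations, $DGz_u$ and $D^{-1}z_\eta$ are pointwise orthogonal. So (3) gives $|z|_v=\|(\eta*w)^{-1/2}*a\|_\infty\le\omega_v\|a\|_\infty$.

(b) With $D$ taken at $v$, the Cauchy–Schwarz inequality gives pointwise

$$\|d_\eta*Ge_u+e_\eta*Gd_u\|_2\le\|D^{-1}d_\eta\|_2\|DGe_u\|_2+\|DGd_u\|_2\|D^{-1}e_\eta\|_2\le|d|_v|e|_v .$$

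Now apply (a) at $\bar v$.

(c) For every component,

$$\frac{|(Gd_u)_i|}{w_i}=\frac{|(DGd_u)_i|}{\sqrt{\eta_iw_i}}\le h,\qquad \frac{|(d_\eta)_i|}{\eta_i}=\frac{|(D^{-1}d_\eta)_i|}{\sqrt{\eta_iw_i}}\le h .$$

Passing from $v$ to $v+d$ therefore multiplies $w_i$ and $\eta_i$ by factors in $[1-h,(1-h)^{-1}]$. The same then holds for $\sqrt{\eta_iw_i}$ and $D_{ii}$. Since $|\cdot|_v$ depends on $v$ only through $D$, all claims follow. $\square$

A small residual keeps the products $\eta_iw_i$ away from zero.

**Lemma 2.** *If $0\le\rho\le1$ and $v\in\mathcal N(\rho;\mu)$, then $\omega_v\le(1+\rho)/\sqrt\mu$.*

*Proof.* Let $z:=F'(v)^{-1}F(v)$, so that $|z|_v\le\rho\sqrt\mu$. Fix a component $i$ and put $\chi:=\sqrt{\mu/(\eta_iw_i)}$. Then (3), with $a=\eta*w-\mu\mathbf 1$, yields

$$\chi-\frac1\chi=-\frac{(DGz_u)_i+(D^{-1}z_\eta)_i}{\sqrt\mu}\le\sqrt2\,\rho .$$

If $\chi>1+\rho$, the left side would exceed $\rho+\rho/(1+\rho)\ge\frac32\rho$. Hence $\chi\le1+\rho$. $\square$

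**A single step.** The next estimate holds for an arbitrary increment, however it was computed.

**Lemma 3.** *Let $v\in\operatorname{dom}(F)$ and $d\in V$ with $h:=\omega_v|d|_v<1$, and put $r:=F(v)+F'(v)d$. Then $v+d\in\operatorname{dom}(F)$ and*

$$\|F(v+d)\|_{v+d}\le\frac{\|r\|_v+\frac h2\,\|F(v)+r\|_v}{1-h}. \tag{4}$$

*Proof.* Let $e:=F'(v)^{-1}r$, the difference between $d$ and the exact Newton correction. By (2), $F(v+d)=r+\frac12B(d,d)$ and $F'(v+d)e=r+B(d,e)$. Subtraction gives

$$F(v+d)=F'(v+d)\,e+\tfrac12B(d,\,d-2e). \tag{5}$$

By definition, $\|F'(v+d)e\|_{v+d}=|e|_{v+d}$. Parts (b) and (c) of Lemma 1 thus yield

$$\|F(v+d)\|_{v+d}\le|e|_{v+d}+\tfrac12\,\omega_{v+d}\,|d|_v\,|d-2e|_v\le\frac{|e|_v+\frac h2\,|d-2e|_v}{1-h}.$$

Finally, $F'(v)e=r$ and $F'(v)(d-2e)=-(F(v)+r)$. $\square$

**Theorem 1.** *For $0<\rho\le1/3$ and $0\le\delta<1$ define*

$$\bar h:=(1+\delta)\rho(1+\rho)<1,\qquad \theta:=\frac{\delta+(1+\delta)\bar h/2}{1-\bar h}. \tag{6}$$

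*If $v\in\mathcal N(\rho;\mu)$ and $d$ satisfies (1), then $v+d\in\operatorname{dom}(F)$ and*

$$\|F(v+d)\|_{v+d}\le\theta\,\|F(v)\|_v .$$

*Proof.* By (1), both $|d|_v=\|r-F(v)\|_v$ and $\|r+F(v)\|_v$ are at most $(1+\delta)\|F(v)\|_v$. Lemma 2 then gives $\omega_v|d|_v\le\bar h$, and (4) gives the claim. $\square$

This is all that the step size bound of Section 4 needs. The next two theorems show that the iterates follow the central path and that (1) can be met by discretization.

**The central path.** In [7] the iterates are confined to the component of a level set that contains the central point. We show that there is no other component.

**Theorem 2.** *Let $0<\rho\le1/3$ and suppose that $\mathcal N(\rho;\mu)$ is not empty. Then $F$ has exactly one zero $v(\mu)$ in $\operatorname{dom}(F)$, and $\mathcal N(\rho;\mu)$ is connected. If $\theta<1$, every sequence of corrector steps that starts in $\mathcal N(\rho;\mu)$ and satisfies (1) converges to $v(\mu)$ in $V$.*

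*Proof.* Let $\theta<1$, and let $v_{i+1}=v_i+d_i$ be such a sequence, with exact Newton corrections $\Delta_i$. By Theorem 1 and Lemma 2,

$$|\Delta_i|_{v_i}\le\theta^i\rho\sqrt\mu,\qquad |d_i|_{v_i}\le2\theta^i\rho\sqrt\mu,\qquad \omega_{v_i}|d_i|_{v_i}\le\theta^i\bar h .$$

Lemma 1(c) gives $|\cdot|_{v_i}\ge K|\cdot|_{v_0}$ with $K:=\prod_{l\ge0}(1-\theta^l\bar h)>0$. So $d_i$ and $\Delta_i$ decay geometrically in $V$. Hence $v_i$ converges, and $F(v_i)=-F'(v_i)\Delta_i\to0$. In the limit, $w$ and $\eta$ are bounded and nonnegative with product $\mu\mathbf 1$. The limit is therefore a zero in $\operatorname{dom}(F)$. Since $\delta=0$ gives $\theta\le2/5$, a zero exists.

If $v$ and $\bar v$ are two zeros in $\operatorname{dom}(F)$, then $\lambda=\bar\lambda$ and $G^T(\eta-\bar\eta)=0$. Thus

$$0=(w-\bar w)^T(\eta-\bar\eta)=-\mu\sum_i\frac{(w_i-\bar w_i)^2}{w_i\bar w_i}.$$

So $w=\bar w$, and then $\eta=\bar\eta$, $u=\bar u$, and $y=\bar y$.

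Finally, let $v\in\mathcal N(\rho;\mu)$ have the exact correction $\Delta$, and let $d=s\Delta$ with $0\le s\le1$. Then $r=(1-s)F(v)$ and $h\le s\rho(1+\rho)\le s/2$. By (4),

$$\|F(v+d)\|_{v+d}\le\frac{1-s+h}{1-h}\,\|F(v)\|_v\le\|F(v)\|_v .$$

Hence the polygon through the exact Newton iterates joins $v$ to $v(\mu)$ within $\mathcal N(\rho;\mu)$. $\square$

**Attainable accuracy.** Let $V_c\subset V$ be the subspace in which $u$, $\dot y$, $\eta$, and the function part of $\lambda$ are continuous.

**Theorem 3.** *For $v\in V_c\cap\operatorname{dom}(F)$ and $\delta>0$ there is a piecewise polynomial $d\in V_c$ satisfying (1).*

*Proof.* The exact correction $\Delta$ satisfies $\Delta_\lambda=\hat\lambda-\lambda$ and

$$G^TD^2G\,\Delta_u=\mu G^Tw^{-1}-J_u+C_u^T\xi,\qquad \Delta_\eta=\mu w^{-1}-\eta-D^2G\Delta_u . \tag{7}$$

So $\Delta_u$, $\Delta_\eta$, and the function part of $\Delta_\lambda$ are continuous. Then $\Delta_y$ solves a differential equation with continuous data, and $\Delta\in V_c$.

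Condition (1) reads $|d-\Delta|_v\le\delta|\Delta|_v$. If $\Delta=0$, take $d=0$. Otherwise use that piecewise polynomials are dense in $V_c$, as is seen by linear interpolation of the four continuous functions. $\square$

*Remark 1.* In [7] the local norm is defined only for continuous $u$ and $\eta$. By (7), the polygon in Theorem 2 and its limit stay in this class if the starting point does. So the level sets are also connected within this class.

## 4 Short step continuation

We can now prove the convergence theorem.

**Theorem 4.** *Let $0<\rho\le1/3$ and $0\le\delta<1$, and let $\theta$ be given by (6). Suppose that $j\ge1$ and $0<\sigma<1$ satisfy*

$$\theta^j\rho+(1+\theta^j\rho)\,\sigma\le\rho\sqrt{1-\sigma/\sqrt{n_\eta}} . \tag{8}$$

*If $v^0\in\mathcal N(\rho;\mu^0)$ and all corrector steps satisfy (1), then all iterates of Algorithm 1 lie in $\operatorname{dom}(F)$, and*

$$v^k\in\mathcal N(\rho;\mu^k),\qquad \mu^k=(1-\sigma/\sqrt{n_\eta})^k\mu^0\qquad\text{for all }k\ge0 .$$

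*Proof.* Condition (8) implies $\theta<1$. Let $v^k\in\mathcal N(\rho;\mu^k)$. Applying Theorem 1 $j$ times gives $v:=v^{k+1}\in\mathcal N(\theta^j\rho;\mu^k)$.

Reducing $\mu^k$ to $\mu^{k+1}$ changes only the last row of $F$, by the function $\sigma\mu^k\mathbf 1/\sqrt{n_\eta}$ of norm $\sigma\mu^k$. By Lemma 1(a), Lemma 2, and (8),

$$\|F(v;\mu^{k+1})\|_v\le\theta^j\rho\sqrt{\mu^k}+\omega_v\,\sigma\mu^k\le\big(\theta^j\rho+(1+\theta^j\rho)\sigma\big)\sqrt{\mu^k}\le\rho\sqrt{\mu^{k+1}}.\qquad\square$$

As $\rho\to0$ we have $\theta\to\delta$. Every $\delta<1$ therefore admits values $\rho,\sigma>0$ that satisfy (8) for all $j$ and $n_\eta$.

For example, take $\delta=0.1$, $j=1$, and $\rho=1/5$. Then $\bar h=0.264$ and $\theta<1/3$. For $\sigma=1/9$, the left side of (8) is below $5/27<\frac15\sqrt{8/9}$. So the reduction factor $1-1/(9\sqrt{n_\eta})$ is guaranteed.

**The original constants.** It remains to check that (8) follows from the step size condition in [7]. For $0<\phi<1$ and $0\le\delta<1$ put $\tau:=1+\delta$, $g:=\tau\phi/4$, and $\psi(s):=2-\sqrt{1-s}$. The constants of [7, (23)–(25)] can be written as

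$$\gamma:=\frac1g\left(\sqrt{\frac{1+g}{1-g}}+\frac g{1-g}-1\right),\qquad \rho:=\frac{\phi}{(2+\gamma)\psi(\phi)},$$

$$x:=\tau\rho\,\psi\Big(\frac\phi{1+\gamma}\Big),\qquad \Theta:=(1+\gamma x)\Big(\delta+\frac{\tau x}2\Big).$$

The neighborhood used there is the component $\mathcal L(\mu)$ of $\mathcal N(\rho;\mu)$ that contains the zero of $F(\cdot\,;\mu)$.

**Corollary 1** (Weiser [7, Theorem 7]). *Let $v^0\in\mathcal L(\mu^0)$ and $j\ge1$, and let $\sigma>0$ satisfy*

$$\Theta^j\phi+(2+\gamma)\,\psi(\phi)\,\psi\Big(\frac{2\Theta^j\phi}{2+\gamma}\Big)\,\sigma\le\phi\sqrt{1-\sigma}. \tag{9}$$

*If all corrector steps satisfy (1), then Algorithm 1 can be continued indefinitely, with $v^k\in\mathcal L(\mu^k)$ for all $k$. Every corrector step multiplies the local norm of $F$ by at most $\Theta$.*

*Proof.* We have $\gamma\ge2$, because $\sqrt{(1+g)/(1-g)}\ge1+g$ and $g/(1-g)\ge g$. With $q:=\sqrt{1-\phi}$ this gives

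$$\rho\le\frac{1-q^2}{4(2-q)}\le\frac17,$$

since $7q^2-4q+1>0$. Moreover, $\psi(s)\ge1+s/2$ and $\rho\le\phi/(2+\gamma)$. Hence

$$x\ge x_0:=\tau\rho(1+\rho/2),\qquad \bar h=\tau\rho(1+\rho)\le(1+\rho/2)\,x_0 .$$

Using $\rho(1+\rho)(2+\rho)\le120/343<3/8$ and $1\le\tau\le2$, we find

$$(1+2x_0)(1-\bar h)=1+\tau\rho-\tau^2\rho^2(1+\rho)(2+\rho)\ge1+\rho\big(\tau-\tfrac38\tau^2\big)\ge1+\frac\rho2 .$$

Therefore

$$\theta\le\frac{1+\rho/2}{1-\bar h}\Big(\delta+\frac{\tau x_0}2\Big)\le(1+2x_0)\Big(\delta+\frac{\tau x_0}2\Big)\le\Theta .$$

Multiplying (9) by $\rho/\phi$ and using $\psi\big(2\Theta^j\phi/(2+\gamma)\big)\ge1+\Theta^j\rho$ gives

$$\Theta^j\rho+(1+\Theta^j\rho)\,\sigma\le\rho\sqrt{1-\sigma},$$

which implies $\sigma<1$ and (8). Theorem 4 now yields $v^k\in\mathcal N(\rho;\mu^k)$. This set equals $\mathcal L(\mu^k)$ by Theorem 2, and the contraction statement is Theorem 1. $\square$

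*Remark 2.* The proof of [7, Theorem 6] has $\phi/(1+\gamma/2)$ where its statement has $\phi/(1+\gamma)$. That reading only increases $x$, so the argument above covers it as well.

## Conclusion

For linear control constrained problems under assumptions 1–3, the convergence rate of the inexact short step method follows from the identity (5) and a few pointwise estimates. The argument recovers Weiser's theorem with its original constants, and it allows larger neighborhoods and steps.

The proof relies on two features of this problem class: the optimality system is quadratic, and the orthogonality in Lemma 1(a) holds at each time separately. It makes no statement about nonlinear problems.
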